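# Exact maximum likelihood release of private graphical degree partitions in near-linear expected time

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree partition of a graph can be published under edge differential privacy by adding Laplace noise and then finding the nearest graphical partition in $L_1$ distance. Karwa and Slavković solved this projection problem for monotone integer inputs, and treated other inputs by first applying isotonic regression. We show that this two-step procedure can miss the optimum by a factor approaching 2, and we give a polynomial-time algorithm that is exact for every real input. It can also optimize exactly over the partitions for which the maximum likelihood estimate of the beta model exists. For every graph with $n\ge4$ nodes and $m$ edges, and every $0<\epsilon\le1$, its expected running time on the noisy partition is $\tilde O(\epsilon^{-8}(n+m))$, with continuous or discrete Laplace noise. A near-linear bound for all inputs would imply an $\tilde O(N^{3/2})$ algorithm for $(\min,+)$ convolution of length $N$.

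## 1 Introduction

Many statistical procedures for networks start from the degrees of the nodes. When the edges are confidential, the analyst sees only a noisy version $z$ of the sorted degrees. Usually $z$ is not sorted and no graph realizes it, so it has to be replaced by a graphical partition. Under Laplace noise the most likely one is a solution of

$$\min_{x\in DP_n}\|x-z\|_1, \tag{1}$$

where $DP_n$ is the set of degree partitions of simple graphs on $n$ nodes.

Karwa and Slavković [12] posed problem (1). Their main theorem concerns projection onto unordered degree sequences, and it solves (1) when $z$ is a monotone integer sequence. Two gaps remain. For other $z$, their algorithm need not solve (1). Also, its output may lie on the boundary of the degree polytope, where the beta model has no maximum likelihood estimate (mle), even when the true graph has one.

We close both gaps. Our algorithm solves (1) for every real $z$, with or without the requirement that the mle exists. For fixed $\epsilon\le 1$, the whole release takes time near-linear in the size of the graph. This bound is an expectation over the privacy noise and assumes nothing about the graph.

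## 2 Previous Work

Hay et al. [11] introduced the release of sorted degrees by Laplace noise and isotonic regression. Proserpio et al. [16] fit a noisy partition by a shortest lattice path. Neither method enforces graphicality. Karwa and Slavković [12] added a Havel–Hakimi projection and obtained a graphical release in time $O(m+n\log n)$. Their later article [13] uses discrete noise and proves the projection theorem for integer inputs.

Distance to the set of unordered degree sequences is also studied in [3, 4], and separable convex functions can be minimized over that set in polynomial time [8]. These results do not cover (1), whose order constraints conflict with the order of $z$.

The closest exact method is the dynamic program of Deza, Levin, Meesum and Onn [7], which takes time $O(n^5m^2)$ for a prescribed number $m$ of edges. It is stated for identical cost functions, but it runs over sorted sequences, so a polynomial algorithm for (1) is implicit in it. We know of no faster exact algorithm for (1), and of no exact algorithm under the requirement that the mle exists.

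We take from [7] the idea of fixing one row and one column of the partition at each stage. Our localization lemma is modeled on box arguments for jump systems [14]. For integer inputs we call the convolution algorithm of Chi et al. [5]. For real inputs we use a tree search in the spirit of Odlyzko's search for the maximum of a random walk [15].

## 3 Preliminaries

Graphs are simple, with $n\ge4$ nodes and $m$ edges. The degree partition $d$ lists the degrees in non-increasing order, and $\kappa$ is the number of distinct degrees. Since $\binom\kappa2\le2m$, we have $\kappa\le2\sqrt m+1$. Arithmetic and rounding of reals have unit cost, and $\tilde O$ hides powers of $\log n$.

### 3.1 Differential privacy

**Definition 1.** A randomized algorithm $\mathcal A$ is *$\epsilon$-edge differentially private* if $P(\mathcal A(G)\in S)\le e^\epsilon P(\mathcal A(G')\in S)$ for every event $S$ and all $G,G'$ that differ in one edge.

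By *Laplace noise* we mean independent variables $e_1,\dots,e_n$ with density proportional to $\exp(-\epsilon|x|/2)$, either on $\mathbb R$ (continuous) or on $\mathbb Z$ (discrete).

**Theorem 1** ([9, 11, 13]). For either kind of Laplace noise, $d+e$ is $\epsilon$-edge differentially private, and so is anything computed from it.

### 3.2 Degree partitions

**Definition 2.** For $\theta\in\{0,1\}$, let $P^\theta$ be the set of integer sequences with $n-1-\theta\ge x_1\ge\dots\ge x_n\ge\theta$. Let $D^0=DP_n$. Let $D^1$ be the set of $x\in DP_n\cap P^1$ such that

$$\sum_{i\le k}x_i-\sum_{i>n-l}x_i<k(n-1-l)\qquad\text{for all }k,l\ge0\text{ with }1\le k+l\le n. \tag{2}$$

Both sets contain $(2,\dots,2)$. As we recall in Section 5, $D^1$ consists of the degree partitions for which the mle exists.

We identify $x$ with its diagram, the set of *cells* $(i,t)$ with $1\le t\le x_i$. Column $t$ has length $x'_t=\#\{i:x_i\ge t\}$. A cell is *upper* if $t\ge i$ and *lower* otherwise, and it belongs to *hook* $\min(i,t)$.

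**Definition 3.** Hook $k$ of $x$ has $a_k(x)=(x_k-k+1)^+$ upper cells and $b_k(x)=(x'_k-k)^+$ lower cells. The *slacks* and the *violation* of $x$ are

$$\sigma_k(x)=\sum_{j\le k}\big(b_j(x)-a_j(x)\big),\qquad v(x)=\Big(\theta-\min_{1\le k\le n}\sigma_k(x)\Big)^+.$$

For $\theta=0$, the next lemma is a classical form of the Erdős–Gallai criterion [10].

**Lemma 1.** A sequence $x\in P^\theta$ lies in $D^\theta$ if and only if its sum is even and $v(x)=0$.

Proofs not given in the text are in the appendix.

## 4 Releasing a graphical degree partition

The mechanism adds noise and then makes a single exact projection.

**Algorithm 1.** *Input:* a degree partition $d$, and parameters $\epsilon$ and $\theta$.

1. Let $z=d+e$, where $e$ is Laplace noise.
2. Compute $s\in\arg\min_{x\in D^\theta}\|x-z\|_1$ by Algorithm 2.
3. Return $s$ and a Havel–Hakimi realization of $s$.

### 4.1 Optimization over $D^\theta$

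Our main theorem concerns Step 2.

**Theorem 2.** Let $n\ge4$, $\theta\in\{0,1\}$ and $0<\epsilon\le1$.

**(a)** For every $z\in\mathbb R^n$, Algorithm 2 returns a minimizer $s$ of $\|x-z\|_1$ over $D^\theta$ in time $\tilde O(n^5)$. If some $y\in D^\theta$ has $\|y-z\|_\infty\le\rho$, where $\rho\ge1$, the time is $\tilde O(n^2\rho^3)$.

**(b)** Let $d$ be the degree partition of any graph, and let $z=d+e$ with continuous or discrete Laplace noise. Then the expected time is

$$\tilde O\big(\epsilon^{-1}n+\epsilon^{-8}\kappa\sqrt{n+m}\big)\le\tilde O\big(\epsilon^{-8}(n+m)\big).$$

**(c)** In the setting of (b), if $d\in D^\theta$, then $\|s-d\|_1=O(\kappa\,\epsilon^{-3}\log^2n)$ with probability at least $1-n^{-6}$.

For integer inputs the algorithm calls a randomized subroutine that is always correct. The times in (a) are then expectations over its coins.

**Corollary 1.** For $n\ge4$ and $0<\epsilon\le1$, Algorithm 1 is $\epsilon$-edge differentially private. It returns a maximum likelihood estimate of $d$ in $D^\theta$, together with a graph that realizes it, in expected time $\tilde O(\epsilon^{-8}(n+m))$.

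Sorting two vectors does not increase their $L_1$ distance. Hence the problem in [12, Theorem 3] is the special case of (1) with sorted input.

**Corollary 2.** For any real $z$, sorting $z$, applying Algorithm 2 and undoing the sort gives a nearest degree sequence if $\theta=0$. If $\theta=1$, it gives a nearest degree sequence among those for which the mle exists. The time bounds of Theorem 2(a) apply.

We now describe the algorithm. Put $\gamma=\epsilon/20$ and $F(x)=\|x-z\|_1$. The *cost* of a cell is

$$g(i,t)=|t-z_i|-|t-1-z_i|\in[-1,1].$$

It is non-decreasing in $t$, and $F(x)-F(0)$ is the total cost of the cells of $x$. To *clip* a number to an interval is to replace it by the nearest point of that interval.

**Algorithm 2.** *Input:* $z\in\mathbb R^n$, $\epsilon$ and $\theta$.

1. Clip each $z_i$ to $[0,n-1]$. This changes no cell cost.
2. Let $\tilde z_i=(\lfloor z_i\rfloor+\lceil z_i\rceil)/2$. Compute a minimizer $c$ of $\|x-\tilde z\|_1$ over $P^\theta$ by deterministic isotonic regression, in time $O(n\log n)$ [1].
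3. Let $r=\max(1,\lceil\|z-c\|_\infty\rceil)$. While Search$(r)$ fails, double $r$.
4. Return Search$(r+1)$.

**The procedure Search$(r)$.** Let $B_r=\{x\in P^\theta:\|x-c\|_\infty\le r\}$, with smallest element $\ell$ and largest element $h$. Set

$$K=\min\Big\{nr,\ \Big\lceil\gamma^{-1}\max_{x\in B_r}\big[\gamma\|x-c\|_1+F(c)+v(c)+1-F(x)\big]\Big\rceil\Big\}. \tag{3}$$

The function being maximized is separable, so one pass over the coordinates finds its maximum in time $O(nr)$. The costs of the upper and lower parts of hook $k$, relative to $\ell$, are

$$R_k(a)=\sum_{a_k(\ell)<p\le a}g(k,k+p-1),\qquad C_k(b)=\sum_{b_k(\ell)<p\le b}g(k+p,k).$$

Start from $V_0(n,0)=0$. For $k=1,2,\dots$, consider the integer pairs $(a,\sigma)$ with

$$\max(1,a_k(\ell))\le a\le a_k(h),\qquad \sigma\ge\theta,\qquad|\sigma-\sigma_k(c)|\le K.$$

For each such pair, with $U(\cdot)=\min_{a'>a}V_{k-1}(a',\cdot)$, compute

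$$V_k(a,\sigma)=R_k(a)+\min_{b_k(\ell)\le b\le b_k(h)}\big[U(\sigma+a-b)+C_k(b)\big]. \tag{4}$$

All other entries are $+\infty$. Appendix A.3 explains how (4) is evaluated.

Take the smallest finite entry $V_q(a,\sigma)$ with $q\ge0$, $\sigma$ even and $a_{q+1}(\ell)=0$. If there is none, fail. Otherwise trace back the choices $(a_k,b_k)$ for $k\le q$, and return the row sums of the cell set

$$S=\bigcup_{k\le q}\Big(\{(k,t):k\le t<k+a_k\}\cup\{(i,k):k<i\le k+b_k\}\Big).$$

**Remark.** The projection theorem of [12] is stated for real inputs, but it needs integer inputs, as in [13]. On $z=(0.1,0.1,0,0)$ the algorithm of [12] returns one edge, at distance $1.8$, while the empty graph is at distance $0.2$.

## 5 Degree partitions and the beta model

In the beta model, the edges $ij$ are present independently, with log-odds $\beta_i+\beta_j$.

**Theorem 3** ([13, Theorem 1]). The mle of $\beta$ exists for a graph if and only if its degree partition lies in $D^1$.

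The algorithm of [12] tries to reach $D^1$ by moving among tied solutions. In the simulations reported there, existence of the mle for the release agrees with existence for the true graph with frequencies between $0.91$ and $1$.

With $\theta=1$, the output of Algorithm 1 always has an mle. It also has more than one realization [13, Proposition 1], so the reference set of a conditional test is never empty or a single graph. The choice of $\theta$ does not depend on the data and costs no privacy. When the true graph has an mle, the error bound of Theorem 2(c) applies.

## 6 Comparison and limits

The two-step procedure of [12] first finds a nearest non-increasing integer sequence to $z$, and then a nearest degree partition to that sequence. No rule for breaking ties makes it exact.

**Proposition 1.** Let $q\ge3$ be odd, and let $z$ consist of the entry $q$, then $q$ zeros, then $q-1$ ones. Every output of the two-step procedure is at distance $2q-1$ from $z$ and has no mle. The optimum of (1) is $q$, and it is attained in $D^1$.

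*Proof.* The first step has the unique solution $u=(q,0,\dots,0)$, at distance $q-1$. It is not graphical, so the optimum of (1) is at least $q$. The partition $(q,1,\dots,1)$ attains this value and lies in $D^1$ by Lemma 1.

Since $\sigma_1(u)=-q$, the nearest degree partitions to $u$ are at distance $q$, and each of their $q$ changes raises $\sigma_1$. Each change therefore deletes a cell of row 1 or adds one of the cells $(2,1),\dots,(q+1,1)$. Every such change increases $F$ by 1, and the last entry stays zero. ∎

The next result indicates why Theorem 2(b) uses the randomness of the noise.

**Proposition 2.** Let $M$ be a positive multiple of 3, and let $A_1,A_2,A_3:\{0,\dots,M\}\to\mathbb Z$. In linear time one can construct a rational $z$ of length $3M+3$ with two properties:

- It is within $L_\infty$ distance 1 of the degree partition of a graph with $4M+3$ edges.
- Any solution of (1) yields a minimizer of $A_1(j_1)+A_2(j_2)+A_3(j_3)$ subject to $j_1+j_2+j_3=M$.

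Such a minimizer decides whether a given sequence is a pointwise lower bound for a $(\min,+)$ convolution. By [6, Theorem 7], a test that runs in time $T$ computes convolutions of length $N$, with polynomially bounded integer entries, in time $\tilde O(N\,T(\sqrt N))$. A near-linear algorithm for these instances of (1) would thus give time $\tilde O(N^{3/2})$. The recent subquadratic algorithm of [2] has an exponent close to 2.

## 7 Conclusion and Future Work

For fixed $\epsilon\le1$, the most likely graphical partition can be released in near-linear expected time, and existence of the mle can be imposed exactly within the same bound. Compared with the two-step procedure, the price is a factor polynomial in $\log n$ and $1/\epsilon$. We have not optimized this factor or tested the algorithm empirically. It would be useful to reduce it, and to treat bipartite and directed graphs.

## References

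[1] R. Ahuja and J. Orlin. A fast scaling algorithm for minimizing separable convex functions subject to chain constraints. *Operations Research* 49, 2001.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[3] A. Bar-Noy, K. Choudhary, D. Peleg and D. Rawitz. Efficiently realizing interval sequences. arXiv:1912.13287.

[4] M. Broom and C. Cannings. Graphic deviation. *Discrete Mathematics* 338, 2015.

[5] S. Chi, R. Duan, T. Xie and T. Zhang. Faster min-plus product for monotone instances. arXiv:2204.04500.

[6] M. Cygan, M. Mucha, K. Węgrzycki and M. Włodarczyk. On problems equivalent to (min,+)-convolution. arXiv:1702.07669.

[7] A. Deza, A. Levin, S. Meesum and S. Onn. Optimization over degree sequences. arXiv:1706.03951.

[8] G. Deza and S. Onn. Optimization over degree sequences of graphs. arXiv:1908.09278.

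[9] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[10] P. Erdős and T. Gallai. Graphs with prescribed degrees of vertices. *Matematikai Lapok* 11, 1960.

[11] M. Hay, C. Li, G. Miklau and D. Jensen. Accurate estimation of the degree distribution of private networks. *ICDM*, 2009.

[12] V. Karwa and A. Slavković. Differentially private graphical degree sequences and synthetic graphs. *Privacy in Statistical Databases*, 2012; version of May 2014.

[13] V. Karwa and A. Slavković. Inference using noisy degrees: differentially private β-model and synthetic graphs. *Annals of Statistics* 44, 2016.

[14] L. Lovász. The membership problem in jump systems. *Journal of Combinatorial Theory, Series B* 70, 1997.

[15] A. Odlyzko. Search for the maximum of a random walk. *Random Structures & Algorithms* 6, 1995.

[16] D. Proserpio, S. Goldberg and F. McSherry. Calibrating data to sensitivity in private data analysis. arXiv:1203.3453.

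[17] B. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications* 6, 1961.

## Appendix: Proofs

We first prove that Algorithm 2 is exact. We then show that noisy inputs give small tables, and that the entries can be computed quickly.

### A.1 Exactness

*Proof of Lemma 1.* Put

$$E_k=k(k-1)+\sum_{i>k}\min(k,x_i)-\sum_{i\le k}x_i.$$

The Erdős–Gallai theorem says that $x$ is graphical if and only if its sum is even and every $E_k\ge0$.

Let $q$ be the number of nonempty hooks, so that $x_k\ge k$ exactly when $k\le q$. For $k\le q$ we have $\sum_{i>k}\min(k,x_i)=\sum_{j\le k}(x'_j-k)$, which gives $E_k=\sigma_k$. For $k>q$ we have $\sigma_k=\sigma_q$ and $E_k-E_{k-1}=2(k-1-x_k)\ge0$. This settles $\theta=0$.

For fixed $k\ge1$, the minimum over $l$ of the right side of (2) minus its left side is $E_k$. For $k=0$, (2) holds throughout $P^1$. Since $q\ge1$ on $P^1$, the case $\theta=1$ follows. ∎

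A *move* adds or deletes one cell and stays in $P^\theta$. It is *toward $y$* if it reduces the $L_1$ distance to $y$. It is *good* if it deletes an upper cell or adds a lower cell. A good move in hook $j$ raises $\sigma_k$ by 1 for all $k\ge j$ and leaves the other slacks unchanged.

**Lemma 2 (Repair).** Let $u\in P^\theta$ and $y\in D^\theta$. Then $u$ can be turned into a member of $D^\theta$ by at most $v(u)$ moves toward $y$, followed by at most one further move.

*Proof.* Suppose $v(u)>0$, and let $k$ be the first index at which $\sigma_k(u)$ is smallest. A good move in a hook $j\le k$ lowers $v$ by 1. We find such a move toward $y$.

Write $\delta_j=\sigma_j(u)-\sigma_{j-1}(u)$, with $\sigma_0=0$. If $\theta=1$, then $\sigma_1(u)=n-1-u_1\ge1$, so $k\ge2$. Hence $\delta_k<0$ for both values of $\theta$. It follows that $u_k\ge k$ and $\delta_k=u'_k-u_k-1$.

Moreover $u_{k+1}<u_k$. Indeed, $u_{k+1}=u_k=k$ would give $u'_k\ge k+1$ and so $\delta_k\ge0$. And $u_{k+1}=u_k>k$ would give $\delta_{k+1}\le\delta_k<0$, against the minimality of $\sigma_k(u)$.

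Since $\sigma_k(y)>\sigma_k(u)$, some $j\le k$ has $y_j<u_j$ or $y'_j>u'_j$.

- If $y_j<u_j$, let $i$ be the last index with $u_i=u_j$. Then $i\le k\le u_i$ and $y_i<u_i$. Decreasing $u_i$ is the required move.
- If $y'_j>u'_j$, let $i=u'_j+1>k$. Then $u_i<j\le\min(y_i,u_{i-1})$. Increasing $u_i$ adds a lower cell in a column at most $k$, and is the required move.

After at most $v(u)$ such moves we have $v=0$. If the sum is now odd, one more move is needed.

Suppose first that $u$ is not constant. Let $p$ be the last index of its largest value and $q>p$ the first index of its smallest value. If $u_1\ge p$, decreasing $u_p$ is a good move. Otherwise $u_q+1\le u_1<q$, and increasing $u_q$ is a good move.

Suppose next that $u=(t,\dots,t)$. Then $t$ and $n$ are odd, so $n\ge5$ and $1\le t\le n-2$. For $k\ge t$ we have $\sigma_k=t(n-1-t)\ge3$. Decrease $u_n$ if $t>1$, and increase $u_1$ if $t=1$. This lowers only those slacks, each by 1. ∎

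A *minimizer* will mean a minimizer of $F$ over $D^\theta$.

**Lemma 3 (Localization).**

(i) If $r\ge\|z-c\|_\infty$ and $B_r$ meets $D^\theta$, then $B_{r+1}$ contains a minimizer.

(ii) Every minimizer $x\in B_r$ satisfies $\|x-c\|_1\le K$, with $K$ as in (3).

*Proof.* (i) Let $x$ be a minimizer. Clip each $x_i$ to $[c_i-r,c_i+r]$ to obtain $u\in B_r$, and put $N=\|x-u\|_1$. Each $z_i$ lies in its clipping interval, so $F(u)=F(x)-N$. Also $v(u)\le N$.

Repair $u$ toward a point of $B_r\cap D^\theta$. The result lies in $B_{r+1}\cap D^\theta$ and is reached in at most $N+1$ moves. Both it and $x$ have even sum, so the number of moves has the parity of $N$. There are therefore at most $N$ moves. Each raises $F$ by at most 1, so the result is a minimizer.

(ii) Repairing $c$ shows that $F(x)\le F(c)+v(c)+1$. The bracket in (3), evaluated at $x$, is therefore at least $\gamma\|x-c\|_1$. The bound $nr$ holds throughout $B_r$. ∎

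The table does not force the columns of $S$ to decrease in length. This is what makes (4) a convolution, and the next lemma shows that it is harmless.

**Lemma 4.** Any output $u$ of Search$(r)$ lies in $B_r\cap D^\theta$. If $B_r$ contains a minimizer, then Search$(r)$ returns a minimizer.

*Proof.* Put $a_k=b_k=0$ for $k>q$. Since $a_{q+1}(\ell)=0$, we have $\ell\subseteq S\subseteq h$, and so $\ell\le u\le h$.

Row $i+1$ of $S$ has at most one more lower cell than row $i$, and it has more only if $b_i>0$. In that case $i\le q$, so $a_{i+1}\le a_i-1$. In all cases $a_{i+1}\le a_i$. Hence $u$ is non-increasing, and $u\in B_r$.

The diagram of $u$ is obtained by sliding the cells of $S$ to the left within their rows. A cell $(i,t)$ contributes to $\sigma_k$ the amount $+1$ if $t\le\min(k,i-1)$, the amount $-1$ if $i\le\min(k,t)$, and $0$ otherwise. This is non-increasing in $t$, so

$$\sigma_k(u)\ge\sum_{j\le k}(b_j-a_j)\ge\theta.$$

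The number of cells has the parity of the final $\sigma$, which is even. Thus $u\in D^\theta$. Since $g(i,t)$ is non-decreasing in $t$, we also have $F(u)\le F(\ell)+V_q(a,\sigma)$.

Now let $x\in B_r$ be a minimizer. By Lemma 3(ii), $|\sigma_k(x)-\sigma_k(c)|\le K$ for all $k$. The nonempty hooks of $x$ therefore form an admissible path through the table, of value $F(x)-F(\ell)$. So the search succeeds and $F(u)\le F(x)$. ∎

**Lemma 5.** Let $\rho\ge1$ be an integer, and let $y\in D^\theta$ satisfy $\|y-z\|_\infty\le\rho$. Then $\|c-y\|_\infty\le\rho$, and every call to Search has $r\le4\rho+1$.

*Proof.* We have $\|y-\tilde z\|_\infty\le\rho$. If $\|c-y\|_\infty>\rho$, clipping each $c_i$ to $[y_i-\rho,y_i+\rho]$ would give a member of $P^\theta$ strictly closer to $\tilde z$. So $\|c-y\|_\infty\le\rho$ and $\|c-z\|_\infty\le2\rho$. By Lemmas 3(i) and 4, Search$(r)$ succeeds for all $r\ge2\rho+1$. The doubling therefore stops with $r\le4\rho$. ∎

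### A.2 The size of the tables under noise

Let $z=d+e$ and $L=\epsilon^{-1}\log n$. "With high probability" (w.h.p.) means with failure probability at most $n^{-A}$ for any prescribed constant $A$, on which the implied constants may depend. Step 1 changes no cell cost for $z$ or $\tilde z$, so we may compute costs from the unclipped values.

Let $\bar d$ be $d$ with its entries clipped to $[\theta,n-1-\theta]$. If $\theta=1$, this fills column 1 and empties column $n-1$. Among the changed cells, only $(1,1)$ and $(n,n-1)$ can lower a slack. So $v(\bar d)\le3$, and Lemma 2 gives $d^\circ\in D^\theta$ with $\|d^\circ-\bar d\|_1\le4$.

**Lemma 6.** There is $E=O(\kappa L^2)$ such that w.h.p. $\|e\|_\infty=O(L)$ and

$$F(x)-F(\bar d)\ge\gamma\|x-\bar d\|_1-E\qquad\text{for all }x\in P^\theta. \tag{5}$$

The same holds with $\tilde z$ in place of $z$.

*Proof.* We use only three properties, which $z-d$ and $\tilde z-d$ share. The entries are independent and symmetric. They satisfy $P(|e_i|\le\frac12)\ge\epsilon/5$. And w.h.p. they are all bounded in absolute value by an integer $\rho_0=O(L)$.

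Let $\psi$ denote clipping to $[-1,1]$, so that $g(i,t)=\psi(2t-1-2z_i)$. Adding a cell $(i,t)\notin d$ changes $F$ by at least $\psi(1-2e_i)$. Deleting a cell $(i,t)\in d$ changes $F$ by at least $\psi(1+2e_i)$. By symmetry, both bounds have mean $\mathbb E(1-|e_i|)^+\ge2\gamma$.

Write $F(x)-F(d)=\sum_t\Delta_t(x'_t)$, where $\Delta_t(j)$ is the effect of changing the length of column $t$ from $d'_t$ to $j$. This is a sum of $p=|j-d'_t|$ independent variables in $[-1,1]$, each with mean at least $2\gamma$. For $p\ge1$, Hoeffding's inequality gives

$$P\big(\Delta_t(j)<\gamma p-\Lambda\big)\le e^{-(\gamma p+\Lambda)^2/(2p)}\le e^{-2\gamma\Lambda}.$$

So for some $\Lambda=O(L)$, w.h.p. $\Delta_t(j)\ge\gamma p-\Lambda$ for all $t$ and $j$.

Moreover, $\Delta_t(j)=p$ unless $d_i-\rho_0<t\le d_i+\rho_0$ for some $i$. There are at most $2\rho_0\kappa$ such columns. Finally, $x$ and $\bar d$ can differ only in the columns $1+\theta,\dots,n-1-\theta$, where $\bar d$ agrees with $d$. Summing over these columns gives (5) with $E=2\rho_0\kappa\Lambda$. ∎

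In a call to Search, let $Q$ be the number of nonempty hooks of $h$, and put $w_k=b_k(h)-b_k(\ell)$. The table has no entries with $k>Q$.

**Lemma 7.** W.h.p., in every call to Search, the quantities $r$, $\|\ell-d\|_\infty$ and $\|h-d\|_\infty$ are $O(L)$, and

$$K=O(\kappa L^4),\qquad Q=O(\sqrt m+L),\qquad\sum_k\sqrt{w_k}=\tilde O\big(L\sqrt{n+m}\big).$$

*Proof.* The first three bounds follow from Lemma 5 with $y=d^\circ$.

Inequality (5) for $\tilde z$, at $x=c$, gives $\|c-\bar d\|_1\le E/\gamma$. Hence $v(c)\le3+E/\gamma$. Inequality (5) for $z$ then gives, for all $x\in P^\theta$,

$$\gamma\|x-c\|_1+F(c)-F(x)\le E+(1+\gamma)\|c-\bar d\|_1=O(E/\gamma).$$

So $K=O(E/\gamma^2)=O(\kappa L^4)$.

Since $h_Q\ge Q$, we have $Q(Q-O(L))\le Qd_Q\le2m$, which bounds $Q$. Finally,

$$\sum_kk\,w_k\le\sum_i(h_i-\ell_i)h_i=O\big(L^2(n+m)\big).$$

The Cauchy–Schwarz inequality and $\sum_{k\le n}1/k=O(\log n)$ give the last bound. ∎

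### A.3 Evaluating the recurrence

Fix $k$ and $a$. We must evaluate (4) for at most $2K+1$ values of $\sigma$. The method depends on whether the clipped $z$ is an integer vector.

**Lemma 8.** For integer $z$, this can be done in expected time $\tilde O(K\sqrt{w_k+1})$.

*Proof.* By [5, Theorem 1.2], the $(\min,+)$ convolution of two increasing sequences of $N$ nonnegative integers of size $O(N)$ can be computed in expected time $\tilde O(N^{3/2})$. Adding a linear function of the index extends this to integer sequences whose consecutive entries differ by at most 1.

Only $w\le\min(w_k+1,4K+1)$ consecutive values of $b$ can matter. The pairs $(p,\sigma)$ for which $b=\sigma+a-p$ is one of them form a diagonal strip of width $w$. Tile the strip with maximal dyadic squares. Their sides satisfy $2^j\le w$, and $O(K/2^j)$ squares of side $2^j$ meet the range of $\sigma$.

Consider a square $J\times J'$ for which $U$ is finite somewhere on $J$. Replace $U(p)$ on $J$ by $\min_{p'\in J}[U(p')+|p-p'|]$, which takes linear time. For each $\sigma\in J'$, this leaves the minimum over $p\in J$ unchanged, because $C_k$ is 1-Lipschitz. Both sequences now have differences at most 1, so the square takes time $\tilde O(2^{3j/2})$. Summing over $j$ proves the lemma. ∎

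For other $z$ we minimize $X(b)=U(\sigma+a-b)+C_k(b)$ separately for each $\sigma$, by the following tree search.

*Queries.* Store the lower convex hulls of the finite points $(p,U(p))$ over all dyadic ranges of $p$. This takes time $\tilde O(K)$. A *query* asks for the minimum of $U(\sigma+a-b)+\lambda(b)$ over an interval of $b$, where $\lambda$ is affine. Binary searches on $O(\log n)$ hulls answer it in time $O(\log^2n)$.

*The tree.* The step from $b-1$ to $b$ adds the cell $(k+b,k)$. Call a cell $(i,k)$, and its step, *fractional* if $k-1<z_i<k$. All other steps cost $\pm1$. Cut the range of $b$ at the fractional steps. The resulting segments are the leaves of a binary tree in which a node of height $j$ is a union of $2^j$ consecutive segments. The last node of each height may have fewer.

*Keys.* The key of a leaf is the minimum of $X$ on it, found with one query per run of equal step costs. For an internal node $I$, let $\lambda_I$ be the chord of $C_k$ over $I$, lowered just enough to lie below $C_k$ on $I$. Put $\operatorname{osc}(I)=\max_I(C_k-\lambda_I)$. These lines are computed once per hook, in time $\tilde O(w_k+1)$. The key of $I$ is the answer to the query for $\lambda_I$ on $I$, so

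$$\operatorname{key}(I)\le\min_IX\le\operatorname{key}(I)+\operatorname{osc}(I).$$

*The search.* If the root has infinite key, return $+\infty$. Otherwise start from the root and repeatedly *expand* a node of least key, that is, replace it by its children. Stop when a node of least key is a leaf.

The current nodes always partition the range of $b$, so the final key equals $\min X$. Every expanded node $I$ satisfies

$$\min_IX\le\min X+\operatorname{osc}(I). \tag{6}$$

On any input, a search makes $O(w_k+1)$ queries. Noise makes it much faster.

**Lemma 9.** Under continuous Laplace noise, w.h.p. every such search makes $\tilde O(L^2+L^{3/2}\sqrt{w_k})$ queries.

*Proof.* Call a cell $(i,k)$ *perturbed* if its cost differs from its noiseless cost, which is $-1$ for $k\le d_i$ and $+1$ otherwise. By the memoryless property of the exponential distribution, a perturbed cell is fractional with probability $\pi=1-e^{-\epsilon/2}\ge\epsilon/3$. The cells of one column are independent.

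*Step 1: leaves.* W.h.p., every interval of a column that has no fractional cell has $O(L)$ perturbed cells. The noiseless cost changes at most once along a column. So the key of a leaf takes $O(L)$ queries.

*Step 2: oscillation.* Call a node *plain* if the rows of all its steps have the same true degree. The rows that occur in hook $k$ satisfy $\ell_i<k\le h_i$, so $|d_i-k|=O(L)$ by Lemma 7. Since $d$ is monotone, only $O(L)$ nodes of each height are not plain.

Consider $N$ consecutive cells of a column whose rows have the same true degree. Their costs are independent and identically distributed. If each is perturbed with probability $\phi$, each has variance at most $4\phi$. By the inequalities of Bernstein and Chernoff, w.h.p. the following hold for all such intervals at once:

- The total cost is within $O(\sqrt{\phi N\log n}+\log n)$ of its mean.
- The number $f$ of fractional cells satisfies $\pi\phi N\le2f+O(\log n)$.

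A plain node $I$ of height $j$ has $f<2^j$. Applying the first bound to its initial intervals shows that $C_k$ stays within $O(\sqrt{2^j/\epsilon}\,\log n)$ of an affine function on $I$. Hence $\operatorname{osc}(I)\le\tau_j$ for a deterministic $\tau_j\ge1$ with

$$\tau_j=O\big(\sqrt{2^j/\epsilon}\,\log n\big).$$

*Step 3: few nodes are nearly optimal.* Fix $r,K,k,a,\sigma$ and $j$, treating $r$ and $K$ as free parameters of the table. There are polynomially many choices, so a union bound will cover those that the algorithm uses.

Condition on all the ceilings $\lceil z_i\rceil$, and on every $z_i$ except those with $i>k$ and $\lceil z_i\rceil=k$. This fixes $\tilde z$, and with it $c$, the box $B_r$ and the tree. It also fixes $U$, because each remaining $z_i$ affects only the cost of the cell $(i,k)$, which lies in hook $k$.

The costs of the fractional steps are now independent. Each has a density on $(-1,1)$ bounded by $e^{\epsilon/2}/2<0.9$. We use the Kolmogorov–Rogozin inequality [17] in the following form. If each of $N$ independent variables gives every unit interval probability at most $0.9$, then their sum gives every interval of length $\tau\ge1$ probability $O(\tau/\sqrt N)$.

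List the nodes of height $j$ from left to right as $I_1,I_2,\dots$. There are at most $w_k+1$ of them. Put $M_p=\min_{I_p}X$. Fix an interval $T$ of length $2\tau_j$, and call $p$ a *hit* if $M_p\in T$. Reveal the fractional costs from left to right.

For $q\ge p+2$, at least $(q-p-1)2^j$ fractional steps lie between $I_p$ and $I_q$. The value $M_q$ is the sum of their costs and a quantity that does not depend on those costs. Hence, given everything up to the end of $I_p$, the expected number of later hits is at most

$$\mu=1+\sum_{i=1}^{w_k+1}O\Big(\frac{\tau_j}{\sqrt{i\,2^j}}\Big)=O\Big(\sqrt{(w_k+1)/\epsilon}\,\log n\Big).$$

The same bound holds at the start, with $p=0$. By Markov's inequality, from the start or from any hit, the conditional probability of at least $\lceil2\mu\rceil$ further hits is at most $1/2$. Iterating, w.h.p. there are $O(\mu\log n)$ hits.

All finite values of $X$ lie in $[-n^2,n^2]$. So there is a fixed family of $O(n^2)$ intervals $T$, one of which contains $[\min X,\min X+\tau_j]$. By a union bound, w.h.p. only $O(\mu\log n)$ nodes of height $j$ have $M_p\le\min X+\tau_j$.

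*Conclusion.* By (6) and Steps 2 and 3, a search expands $\tilde O(L+\sqrt{Lw_k})$ nodes over all heights. By Step 1, each expansion takes $O(L)$ queries. ∎

### A.4 Proof of Theorem 2 and Corollary 1

**(a)** After clipping, Lemma 5 applies with $\rho=n$, so the loop ends. At that point $r\ge\|z-c\|_\infty$, and $B_r$ meets $D^\theta$ by Lemma 4. By Lemmas 3(i) and 4, Search$(r+1)$ returns a minimizer.

Each hook has at most $2r+1$ values of $a$. Suffix minima give all the functions $U$ of a hook in time $O(rK)$. For each $a$, either method of Appendix A.3 takes time $\tilde O(K(w_k+1))$. Since $K\le nr$ and $\sum_k(w_k+1)=O(nr)$, one call takes time $\tilde O(n^2r^3)$. There are $O(\log n)$ calls, and Lemma 5 gives $r=O(\min(\rho,n))$.

**(b)** By Lemmas 7, 8 and 9, w.h.p. over the noise, each call takes expected time

$$\tilde O\Big(nr+rK\sum_{k\le Q}\big(L^2+L^{3/2}\sqrt{w_k}\big)\Big)=\tilde O\big(nL+\kappa L^8\sqrt{n+m}\big).$$

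Take the total failure probability to be at most $n^{-6}$. By (a), the failure event adds $\tilde O(1)$ to the expectation.

**(c)** If $d\in D^\theta$, then $\bar d=d$ and $F(s)\le F(d)$. So (5) gives $\|s-d\|_1\le E/\gamma$.

For Corollary 1, privacy is Theorem 1. The likelihood of $x$ is proportional to $\exp(-\epsilon\|x-z\|_1/2)$, so $s$ maximizes it over $D^\theta$. For any $d$ we have $F(s)\le F(d^\circ)\le F(\bar d)+4$. Thus (5) shows that w.h.p. the sum of $s$ is at most $2m+n+(E+4)/\gamma$, and it is always below $n^2$. The Havel–Hakimi construction takes time near-linear in $n$ plus this sum. ∎

### A.5 Proof of Proposition 2

Let $H=4M/3+2$ and $z_1=z_2=z_3=H$. These rows are followed by three groups of $M$ rows, for $t=3,2,1$ in that order. Row $j$ of group $t$ has the value

$$t-\tfrac34-\tfrac\eta2\big(A_t(j)-A_t(j-1)\big),$$

where $\eta>0$ is rational and $\eta\sum_{t,j}|A_t(j)-A_t(j-1)|\le\frac18$. Call the cell of this row in column $t$ *special*. Its cost is $\frac12+\eta(A_t(j)-A_t(j-1))$.

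Let $x^0=\lfloor z\rfloor$. This is a partition with $\sigma_3(x^0)=-M$. Suppose that a graphical partition $x$ differs from $x^0$ in $J$ special cells and $N$ other cells. Then $J+N\ge M$, and

$$F(x)-F(x^0)=N+J/2+\delta,\qquad|\delta|\le\tfrac18.$$

Here $N+J/2\ge(M+1)/2$ unless $N=0$ and $J=M$.

The partitions with $N=0$ and $J=M$ are those that raise the first $j_t$ rows of each group $t$ by one, where $j_1+j_2+j_3=M$. Each has sum $8M+6$ and slacks

$$\sigma_1=\tfrac{2M}3+j_1,\qquad\sigma_2=\tfrac M3+j_1+j_2,\qquad\sigma_k=0\quad(k\ge3).$$

They are therefore all graphical, and they lie within $L_\infty$ distance 1 of $z$. It follows that every solution of (1) is one of them. On these partitions $\delta=\eta\sum_t(A_t(j_t)-A_t(0))$, so a solution of (1) minimizes $\sum_tA_t(j_t)$. ∎
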